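# Adversarially Robust Kernel Learning: An Optimal Algorithm and NP-Hardness for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Gaussian kernel machine classifies the data with margin $\gamma$ under every $\ell_\infty$ perturbation of a given radius. We determine how long it takes to learn a classifier that is robust at this radius. The answer is $\exp(\gamma^{-2})\,\mathrm{poly}(d)$ in dimension $d$, up to logarithmic factors in the exponent. The upper bound is a certified training method, which also covers $\ell_2$ attacks and multiple kernel learning. The lower bound assumes the randomized exponential time hypothesis and places no restriction on the form of the output classifier. We also prove that robust learning is NP-hard for such unrestricted learners. For $\ell_\infty$ attacks, this remains true if the learner may shrink the radius by any constant factor and only has to beat random guessing by an inverse polynomial. For $\ell_2$ attacks, it holds at the exact radius. The lower bounds apply to every non-constant radial kernel. Earlier lower bounds for robust learning restricted the learner or relied on average-case assumptions.

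## 1. Introduction

A kernel machine with margin $\gamma$ can be trained in time polynomial in $1/\gamma$ and the dimension $d$. Its predictions can nevertheless be reversed by small changes of the input. Badiei Khuzani, Ren, Islam and Xing [3] sought a multiple kernel learning (MKL) method that is certifiably robust to such changes. They optimize the kernel-target alignment against a Kullback–Leibler ball and test the result against $\ell_2$ and $\ell_\infty$ attacks. Every distribution in such a ball is a reweighting of its center, so their guarantees do not cover attacks that move the inputs. The underlying question therefore remains:

*If some kernel machine has margin $\gamma$ under every attack of radius $\epsilon$, how long does it take to find any classifier that is robust at radius $\epsilon$?*

We answer this question for the Gaussian kernel and $\ell_\infty$ attacks. Time $\exp(O(\gamma^{-2}\log^3(1/\gamma)))\,\mathrm{poly}(d)$ suffices, for every bandwidth and radius. Under the randomized exponential time hypothesis (ETH), time $\exp(\gamma^{-2}/\log^{C}(1/\gamma))\,\mathrm{poly}(d)$ does not suffice, for a constant $C$.

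Our lower bounds hold for *improper* learners, which may output any efficiently computable classifier. They cover neural networks, learned kernels and convex relaxations alike. In particular, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method always achieves even a constant fraction of the $\ell_\infty$ radius that a kernel machine achieves.

The lower bounds rest on one idea. We encode two Boolean formulas in the data, of which exactly one is satisfiable. The unsatisfiable formula yields a robust classifier. A satisfying assignment of the other formula yields an attack. The assignment is masked, so the attacked inputs can be sampled without knowing it, or even knowing which formula it satisfies. The predictions of any robust classifier on these inputs reveal the satisfiable formula.

### 1.1. Related works

#### 1.1.1. Robust kernel machines

Xu, Caramanis and Mannor [23] identify robustness in feature space with regularization. Hein and Andriushchenko [13] give certificates based on local Lipschitz constants. Sinha, Namkoong and Duchi [21] certify training when the attack is weak enough for the inner maximization to be concave. These guarantees do not compete with the best classifier at a prescribed radius. Yadav et al. [24] describe adversarial training of kernel machines in input space as an open problem, and propose a method that uses the values and gradients of the classifier at the sample points. Efficient robust learners are known for halfspaces [17], and learning under Gaussian inputs is studied in [16]. We make no assumption on the input distribution.

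#### 1.1.2. Hardness of robust learning

The closest work is by Awasthi, Dutta and Vijayaraghavan [2]. They prove that robust learning of quadratic threshold functions is NP-hard when the output must be such a function. Diakonikolas, Kane and Manurangsi [7] give nearly tight bounds for agnostic learning of halfspaces, also for proper learners. Hardness for improper learners was shown by Bubeck et al. [4] and by Degwekar, Nakkiran and Vaikuntanathan [6]. Those results concern specially constructed classes, and hold in the statistical query model or under cryptographic assumptions.

To our knowledge, NP-hardness of improper robust learning was not known for any class. For ordinary PAC learning, Applebaum, Barak and Xiao [1] give barriers to such a result. Our reductions use information that a PAC guarantee does not provide, namely the behavior of the classifier outside the support of the data.

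#### 1.1.3. Borrowed techniques

Our dimension reduction follows the low-rank approach to dense optimization [9, 10]. Passing from an attack oracle to a robust learner through online learning is as in [18], and the combination of kernels is as in [15]. Deciding satisfiability by repeatedly selecting one of two formulas is due to Selman [20]. Hiding a witness by a random shift is standard in zero-knowledge proofs, for example [11].

### 1.2. Paper outline

- *The learning problem.* Section 2 defines robust margins and robust learners.
- *The method.* Section 3 describes the dimension reduction and the training algorithm.
- *Upper and lower bounds.* Section 4 states the results, and Section 5 discusses what remains open.
- *Proofs.* Appendices A and B contain all proofs.

## 2. Preliminaries and the Robust Kernel Learning Problem

### 2.1. Reproducing kernel Hilbert spaces (RKHS)

Let $K_s(x,x')=\exp(-s\|x-x'\|_2^2/2)$, with RKHS $\mathcal H_s$. A *radial kernel* is a Schoenberg mixture $K=\int K_s\,\nu(\mathrm ds)$, where $\nu$ is a probability measure on $[0,\infty)$. It is non-constant if $\nu\neq\delta_0$.

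We use the explicit description of $\mathcal H_s$ from [22]. Let $\mathcal E_s$ be the RKHS of $e^{s\langle x,x'\rangle}$. The monomials $x^a$ form an orthogonal basis of $\mathcal E_s$, with

$$\|x^a\|_{\mathcal E_s}^2=a!/s^{|a|}.\tag{2.1}$$

The map $F\mapsto e^{-s\|\cdot\|_2^2/2}F$ is an isometry from $\mathcal E_s$ onto $\mathcal H_s$. Functions in the unit ball of $\mathcal H_s$ are bounded by $1$ and are $\sqrt s$-Lipschitz.

For base kernels $K_{s_1},\dots,K_{s_m}$, the MKL class is

$$\mathcal F=\Big\{\sum_{j=1}^m\omega_jg_j:\ \omega\in\mathrm S_m^+,\ \|g_j\|_{\mathcal H_{s_j}}\le1\Big\},$$

where $\mathrm S_m^+$ is the probability simplex. It contains the RKHS unit ball of every mixture of the base kernels. For a single kernel $K$, we let $\mathcal F$ be the unit ball of its RKHS.

### 2.2. Robust learners

Let $Q$ be a distribution on $\mathbb R^d\times\{\pm1\}$ and let $p\in\{2,\infty\}$. The robust error of $h:\mathbb R^d\to\{\pm1\}$ is

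$$\mathrm{err}_\epsilon(h)=\mathbb P_{(x,y)\sim Q}\big(h(x+u)\ne y\text{ for some }\|u\|_p\le\epsilon\big).$$

We call $Q$ *$(\epsilon,\gamma)$-separable* if some $f\in\mathcal F$ satisfies $yf(x+u)\ge\gamma$ for all $\|u\|_p\le\epsilon$, almost surely.

**Definition 2.1** (Robust learner). A learner with *slack* $\Gamma\ge1$ and *error* $\alpha$ receives $d,\epsilon,\gamma$ and samples from an arbitrary $(\Gamma\epsilon,\gamma)$-separable distribution. With probability at least $2/3$, it outputs a program $h$ with $\mathrm{err}_\epsilon(h)\le\alpha$. It runs in time $T$ if training and each evaluation of $h$ take time at most $T$.

Upper bounds count real arithmetic operations, with exponentials, square roots and symmetric eigendecompositions available as primitives. Lower bounds are for randomized Turing machines and use only rational inputs with $O(\log d)$ bits per coordinate.

## 3. A Certified Method for Adversarial Multiple Kernel Learning

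### 3.1. Reducing the attack to few dimensions

Finding the best attack is a non-convex problem in $d$ variables. The next lemma shows that, up to a small error, only the norm of the attack and a few linear functions of it matter.

**Lemma 3.1** (Dimension reduction). *Let $f=\sum_j\omega_jg_j\in\mathcal F$, where each $g_j$ is given as a kernel expansion with at most $n$ centers. Suppose that $R\ge1$ and $s_j\le R^2$ for all $j$. For every $1\le k\le d$, one can compute in time $\mathrm{poly}(n,m,d)$ an orthogonal projection $P$ of rank $k$ such that, for all $u,u'$ in the Euclidean unit ball,*

$$|f(u)-f(u')|\le\frac{5R^2}{\sqrt k}\mathbf 1_{\{k<d\}}+2R^2\Big(\|P(u-u')\|_2+\big|\|u\|_2^2-\|u'\|_2^2\big|\Big).$$

The proof is in Appendix A.1.

Searching over the possible values of $(Pu,\|u\|_2^2)$ gives a procedure $\mathrm{Attack}(f,x,\tau)$. It minimizes $f(x+u)$ over $\|u\|_p\le\epsilon$ within additive error $\tau$ (Theorem 4.1). We say that $f$ is *certified* at $(x,y)$ if $u=\mathrm{Attack}(yf,x,\tau)$ satisfies $yf(x+u)>\tau$. In that case $yf$ is positive on the entire attack set.

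### 3.2. The training algorithm

**Algorithm 1** (Certified adversarial MKL).

*Input:* samples $(x_t,y_t)_{t\le n}$ and an accuracy $\tau$.

*Initialize:* $g_j=0$ and $\omega_j=1/m$ for all $j$, and $\beta=\sqrt{2\log(m)/n}$.

For $t=1,\dots,n$:

1. Set $f_t=\sum_j\omega_jg_j$ and $z_t=x_t+\mathrm{Attack}(y_tf_t,x_t,\tau)$.
2. If $y_tf_t(z_t)>\tau$, go to the next sample.
3. Multiply each $\omega_j$ by $\exp(\beta y_tg_j(z_t))$ and normalize.
4. Add $n^{-1/2}y_tK_{s_j}(z_t,\cdot)$ to each $g_j$ and project onto the unit ball of $\mathcal H_{s_j}$.

*Output:* $\hat f=f_t$ for a uniformly random $t\le n$.

## 4. Theoretical Results

### 4.1. Certification and learning

The upper bounds use the following assumptions.

**A.1.** The base kernels are $K_{s_1},\dots,K_{s_m}$, with $s_j>0$.

**A.2.** The attack set is $U=\{u:\|u\|_p\le\epsilon\}$, with $p\in\{2,\infty\}$.

Let $\rho=\max_{u\in U}\|u\|_2$ and $R=\max\{1,\rho\max_j\sqrt{s_j}\}$. Thus $R$ measures the attack in units of the smallest bandwidth.

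**Theorem 4.1** (Certification). *Let $\tau\in(0,1]$ and $k=\min\{d,\lceil100R^4/\tau^2\rceil\}$. Given $x$ and $f\in\mathcal F$, represented as in Lemma 3.1, a deterministic algorithm finds $\hat u\in U$ with*

$$f(x+\hat u)\le\min_{u\in U}f(x+u)+\tau$$

*in time $(2kR/\tau)^{O(k)}\,\mathrm{poly}(n,m,d)$.*

The proof is in Appendix A.2.

Define the robust hinge risk by $L_\gamma(f)=\mathbb E_Q\sup_{u\in U}[1-yf(x+u)/\gamma]_+$.

**Theorem 4.2** (Certified MKL). *Let $Q$ be arbitrary, $\gamma\in(0,1]$ and $0<\tau\le\gamma/2$. Algorithm 1 satisfies the time bound of Theorem 4.1. The probability that $\hat f$ is not certified at a fresh sample is at most*

$$\frac{\gamma}{\gamma-\tau}\inf_{f\in\mathcal F}L_\gamma(f)+\frac{2\big(1+\sqrt{2\log m}\big)}{\gamma\sqrt n}.$$

*The same bound holds for $\mathbb E\,\mathrm{err}_\epsilon(\operatorname{sgn}\hat f)$.*

For a single Gaussian kernel and separable data, the dependence on $R$ disappears.

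**Corollary 4.3** (Gaussian kernel). *Let $m=1$ and $\gamma\le1/2$. For every bandwidth and radius, there is a learner with slack $1$ and error $\alpha$ that uses $O(\alpha^{-2}\gamma^{-2})$ samples and time*

$$\exp\big(O(\gamma^{-2}\log^3(1/\gamma))\big)\,\mathrm{poly}(d,1/\alpha).$$

Both proofs are in Appendix A.3.

### 4.2. Lower bounds for arbitrary learners

In this subsection, $K$ is any fixed non-constant radial kernel, such as a Gaussian or Laplace kernel.

We use the randomized ETH in the following form: no bounded-error randomized algorithm decides 3SAT in time $2^{o(\ell)}$, where $\ell$ counts variables and clauses. This follows from the usual form by the sparsification lemma [14].

**Theorem 4.4** (Optimality of the exponent). *Let $p=\infty$. There are absolute constants $\Gamma_0>1$ and $C$ such that, under the randomized ETH, no learner with slack $\Gamma_0$ and error $1/5$ runs in time*

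$$\exp\big(\gamma^{-2}/\log^C(1/\gamma)\big)\,\mathrm{poly}(d).$$

*Unless $\mathrm{NP}=\mathrm{RP}$, no such learner runs in time $\mathrm{poly}(d,1/\gamma)$. The hard distributions are robustly separated by quadratic polynomials.*

The proof is in Appendix A.5. The last assertion extends the NP-hardness for quadratic threshold functions in [2] to improper learners.

Hardness persists under much weaker demands on the learner.

**Theorem 4.5** (Any constant fraction of the radius). *Let $p=\infty$, and let $\Gamma\ge1$ and $C>0$ be arbitrary constants. Unless $\mathrm{NP}=\mathrm{RP}$, no learner with slack $\Gamma$ and error $1/2-d^{-C}$ runs in time $\mathrm{poly}(d,1/\gamma)$.*

The proof is in Appendix A.6.

**Theorem 4.6** (Euclidean attacks). *Let $p=2$. Unless $\mathrm{NP}=\mathrm{RP}$, no learner with slack $1$ and error $1/5$ runs in time $\mathrm{poly}(d,1/\gamma)$.*

The proof is in Appendix A.7.

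For the Gaussian kernel, these results isolate computation as the obstacle. On the hard distributions, a small robust classifier exists, polynomially many samples suffice to find one (Corollary 4.3), and the kernel perceptron achieves small non-robust error in polynomial time. Moreover, the attacks in the proofs do not depend on the learned classifier.

## 5. Discussion and Concluding Remarks

Robustness to $\ell_\infty$ attacks raises the cost of learning with a Gaussian kernel from $\mathrm{poly}(1/\gamma)$ to $\exp(\widetilde\Theta(\gamma^{-2}))$, under the randomized ETH. The dependence on the dimension stays polynomial, and the sample size does not depend on it.

Three questions remain open. For $\ell_2$ attacks, we have not determined the exponent of $1/\gamma$, and we prove hardness only at the exact radius. For $\ell_\infty$ attacks, we do not know the smallest growing slack that permits polynomial time. Finally, for mixtures with very different bandwidths, our running time depends exponentially on $R^4$, and we do not know whether this can be avoided.

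## Appendix A. Proofs of the Main Results

**Notation.** An unmarked norm of a vector is Euclidean. Products of sign vectors are coordinatewise. Two distributions are *$r$-close* if they have a coupling whose $\ell_p$ distance is at most $r$ almost surely.

### A.1. Proof of Lemma 3.1

Write $g_j=e^{-s_j\|\cdot\|^2/2}F_j$, so that $\|F_j\|_{\mathcal E_{s_j}}\le1$. Define $\theta\in(0,1)$ by $\theta^{-2}=1+R^{-2}$, and put $G_j(u)=F_j(\theta u)$. Let $\Sigma_j$ be the Gram matrix of the partial derivatives $\partial_1G_j,\dots,\partial_dG_j$ in $\mathcal E_{s_j}$.

This matrix is explicit. The kernel expansion of $g_j$ gives $F_j(u)=\sum_ib_ie^{s_j\langle z_i,u\rangle}$ with known coefficients, and then

$$\Sigma_j=s_j^2\theta^2\sum_{i,l}b_ib_l\,e^{s_j\theta^2\langle z_i,z_l\rangle}z_iz_l^T.$$

By (2.1), $\sum_l\|\partial_lu^a\|_{\mathcal E_s}^2=s|a|\,\|u^a\|_{\mathcal E_s}^2$. For each $l$, distinct monomials have orthogonal derivatives $\partial_l$. Hence

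$$\operatorname{tr}\Sigma_j\le s_j\max_{t\in\mathbb N}t\theta^{2t}\le R^2\sup_{t\ge0}\frac{t}{1+tR^{-2}}= R^4.$$

Let $P$ project onto $k$ leading eigenvectors of $\Sigma=\sum_j\omega_j\Sigma_j$. Fix $u$ in the unit ball and put $w=u-Pu$. Then $w^T\Sigma w\le R^4/k$, and $w=0$ if $k=d$.

Every point $v$ on the segment from $Pu$ to $u$ has $\|v\|\le\|u\|$. The reproducing property gives

$$|\partial_wF_j(v)|=\theta^{-1}|(\partial_wG_j)(v/\theta)|\le\theta^{-1}\sqrt{w^T\Sigma_jw}\;e^{s_j\|u\|^2/(2\theta^2)}\le\sqrt{2e\,w^T\Sigma_jw}\;e^{s_j\|u\|^2/2}.$$

Integrate along the segment, multiply by $\omega_je^{-s_j\|u\|^2/2}$ and sum over $j$. By Jensen's inequality,

$$|f(u)-\tilde f(u)|\le\sqrt{2e\,w^T\Sigma w},\qquad\text{where}\quad\tilde f(u)=\sum_j\omega_je^{-s_j(\|u\|^2-\|Pu\|^2)/2}g_j(Pu).$$

Each $g_j$ is bounded by $1$ and $R$-Lipschitz, so

$$|\tilde f(u)-\tilde f(u')|\le R\|P(u-u')\|+\frac{R^2}{2}\Big(\big|\|u\|^2-\|u'\|^2\big|+2\|P(u-u')\|\Big).$$

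Since $2\sqrt{2e}<5$, the lemma follows. ∎

### A.2. Proof of Theorem 4.1

Replacing $f$ by $f(x+\rho\,\cdot)$ preserves the RKHS norms and replaces $s_j$ by $\rho^2s_j\le R^2$. We may therefore assume that $x=0$ and $\rho=1$.

Let $e_1,\dots,e_k$ be an orthonormal basis of the range of the projection $P$ in Lemma 3.1. Put

$$\Lambda(u)=\big(\langle e_1,u\rangle,\dots,\langle e_k,u\rangle,\|u\|^2\big),\qquad\delta=\frac{\tau}{4R^2(k+1)}.$$

We construct a list $\mathcal N\subset U$ such that every $u\in U$ has some $u'\in\mathcal N$ with $\|\Lambda(u)-\Lambda(u')\|_\infty\le\delta$. Lemma 3.1 then gives $|f(u)-f(u')|\le\tau$, so it suffices to minimize $f$ over $\mathcal N$.

**The case $p=2$.** Add one direction from $\ker P$ to the range of $P$, unless $k=d$. The unit ball of this subspace has the same image under $\Lambda$ as $U$. Take the points of this ball on the grid of mesh $\delta/(2\sqrt{k+1})$. Rounding toward zero shows that they form a suitable list. Its size is $(2k/\delta)^{O(k)}$.

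**The case $p=\infty$.** Here $U=[-d^{-1/2},d^{-1/2}]^d$, and $\Lambda(u)=\sum_l\Lambda_l(u_l)$ is a sum over coordinates. Component $a$ of $\Lambda_l$ is bounded in absolute value by $r_{a,l}$, where $r_{a,l}=|e_{a,l}|/\sqrt d$ for $a\le k$ and $r_{k+1,l}=1/d$. For $I\subseteq[d]$, put $r_{a,I}=\sum_{l\in I}r_{a,l}$. Then $r_{a,[d]}\le1$.

Arrange the coordinates in a binary tree of depth $H=\lceil\log_2d\rceil$, and let $\delta'=\delta/(H+1)$. At each leaf, list a grid of the interval with mesh at most $\delta'/(2\sqrt d)$. At an internal node with coordinate set $I$, concatenate all pairs from the lists of its children. Partition the values of $\sum_{l\in I}\Lambda_l$ into boxes with side $\delta'r_{a,I}$ in component $a$, ignoring components with $r_{a,I}=0$. Keep one candidate from each occupied box.

By induction, a node of height $h$ approximates every attainable value within $(h+1)\delta'r_{a,I}$ in component $a$. The list at the root is therefore suitable. Every list has size $O(1/\delta')^{k+1}$. Finally, $(H+1)^t\le t!\,e^{H+1}$ with $t=2k+2$ bounds the total cost by $(2k/\delta)^{O(k)}\mathrm{poly}(d)$. ∎

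### A.3. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Let $J$ be the set of rounds with an update. In these rounds, consider the linear gains $g\mapsto y_tg(z_t)$, and use zero gains in the other rounds.

Projected gradient ascent on the unit ball, started at $0$ with gradients of norm at most $1$ and step $n^{-1/2}$, has regret at most $\sqrt n$ [25]. Exponential weights with gains in $[-1,1]$ and rate $\beta$ has regret at most $\sqrt{2n\log m}$ [5]. Both bounds hold for every sequence of gains. Hence, for every $f\in\mathcal F$,

$$\sum_{t\in J}y_tf(z_t)\le\sum_{t\in J}y_tf_t(z_t)+\sqrt n+\sqrt{2n\log m}\le\tau|J|+\sqrt n\big(1+\sqrt{2\log m}\big).$$

The left side is at least $\gamma|J|-\gamma\sum_{t\le n}\sup_{u\in U}[1-y_tf(x_t+u)/\gamma]_+$. Taking expectations gives

$$(\gamma-\tau)\frac{\mathbb E|J|}{n}\le\gamma L_\gamma(f)+\frac{1+\sqrt{2\log m}}{\sqrt n}.$$

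Since $f_t$ is independent of $(x_t,y_t)$, the quantity $\mathbb E|J|/n$ is the probability that $\hat f$ is not certified at a fresh sample. ∎

*Proof of Corollary 4.3.* Take $\tau=\gamma/2$ and $n=\lceil36/(\alpha\gamma)^2\rceil$. Theorem 4.2 and Markov's inequality give the error guarantee.

For the running time, we may assume that $R=\rho\sqrt{s_1}>1$. Separability provides $f\in\mathcal F$ and $(x,y)$ with $yf\ge\gamma$ on $x+U$. For independent, identically distributed $u,u'\in U$, the Cauchy–Schwarz inequality gives

$$\gamma^2\le\|\mathbb E K_{s_1}(x+u,\cdot)\|_{\mathcal H_{s_1}}^2=\mathbb EK_{s_1}(u,u').$$

Taking $u$ uniform on a segment of length $2\rho$ in $U$ gives $\gamma^2\le\sqrt{2\pi}/(2R)$, so $R\le2/\gamma^2$. Taking $u$ uniform on $\{\pm\rho/\sqrt d\}^d$ gives

$$\gamma^2\le\Big(\frac{1+e^{-2R^2/d}}2\Big)^d\le e^{-\min\{R^2,d\}/2}.$$

The last step holds because $t\mapsto\log\frac{1+e^{-2t}}2$ is convex and decreasing, vanishes at $0$, and is below $-1/2$ at $1$. Thus $\min\{R^2,d\}\le4\log(1/\gamma)$. In either case, $k=O(\gamma^{-2}\log^2(1/\gamma))$ in Theorem 4.1. ∎

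### A.4. Tools for the lower bounds

The following two lemmas are proved in Appendix B.

**Lemma A.1** (From polynomials to kernel machines). *Fix a non-constant radial kernel $K$ and a degree $\Delta$. There is $c>0$, independent of $d$, with the following property. For every polynomial $q$ of degree at most $\Delta$ whose coefficient vector has Euclidean norm at most $A$, there is $f\in\mathcal F$ of the form $f=wq$, where $w(x)\ge c/A$ for $\|x\|\le1$.*

We apply this lemma after dividing the data and the radius by a polynomially bounded integer, so that all attack sets lie in the unit ball. A robustly separating polynomial of constant degree, with polynomially bounded coefficients and inverse polynomial margin, then gives separability with $1/\gamma\le\mathrm{poly}(d)$.

**Lemma A.2** (Selection). *Suppose that a polynomial-time procedure maps two 3CNF formulas $\varphi_+,\varphi_-$ of size at most $\ell$ to parameters $d,\epsilon,\gamma$, an efficient sampler for a distribution $Q$, and an efficient sampler for a probe $(x',t)\in\mathbb R^d\times\{\pm1\}$. Suppose that, whenever $\varphi_b$ is satisfiable and $\varphi_{-b}$ is not:*

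1. *$Q$ is $(\Gamma\epsilon,\gamma)$-separable;*
2. *every $h$ with $\mathrm{err}_\epsilon(h)\le\alpha$ satisfies $b\,\mathbb E[t\,h(x')]\ge1/\mathrm{poly}(\ell)$.*

*If a learner with slack $\Gamma$ and error $\alpha$ takes time at most $T$ for these parameters, then 3SAT has a randomized algorithm with one-sided error and time $\mathrm{poly}(\ell,T)$.*

**Gap formulas.** We use Dinur's PCP theorem [8], with the standard reduction to bounded occurrence [19]. There are constants $\eta,B,a>0$ and a polynomial-time map from 3CNF formulas of size $\ell$ to 3CNF formulas with $M=O(\ell\log^a\ell)$ clauses, with these properties:

- Each clause has three distinct variables, and each variable occurs between $1$ and $B$ times.
- Satisfiable formulas remain satisfiable.
- If the input is unsatisfiable, every assignment violates at least $\eta M$ clauses of the output.

In A.5 and A.6, we first apply this map to $\varphi_+$ and $\varphi_-$. By taking disjoint copies of the smaller output, we make their numbers of clauses agree within a factor of two.

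**Masks.** Consider one gap formula, with $N$ variables taking values in $\{\pm1\}$. Clause $i$ has a set $S_i$ of three variables and a unique falsifying pattern $a_i\in\{\pm1\}^{S_i}$. For $z,r\in\{\pm1\}^N$, define vectors in $\{0,1\}^{8M}$, indexed by a clause $i$ and a pattern $\sigma\in\{\pm1\}^{S_i}$:

$$V(z)_{i,\sigma}=\mathbf 1\{\sigma=z_{S_i}\},\qquad F(r)_{i,\sigma}=\mathbf 1\{\sigma=a_ir_{S_i}\}.$$

Their supports meet at clause $i$ exactly when $zr$ violates that clause. We will use the following consequence:

$$\text{If $w$ satisfies the formula and $r$ is uniform, then $z=wr$ is uniform and }\langle V(z),F(r)\rangle=0.\tag{A.1}$$

### A.5. Proof of Theorem 4.4

**Three distributions.** Let $D=N+8M$ and $v(z)=(z,2V(z)-\mathbf 1)\in\{\pm1\}^D$. For uniform $r$ and $z$, define random vectors $(o,c)\in\mathbb R^D\times\mathbb R^{8M}$ by

$$\mathsf I=\big(0,\ \mathbf 1-2F(r)\big),\qquad\mathsf P=\big(v(z),\ 2V(z)\big),\qquad\mathsf A=\big(2v(z),\ 3V(z)\big).$$

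Thus $\mathsf I$ displays a masked instance, while $\mathsf P$ and $\mathsf A$ display a random assignment. Using the same $z$ shows that $\mathsf P$ and $\mathsf A$ are $1$-close. If the formula is satisfiable, then $\mathsf P$ and $\mathsf I$ are also $1$-close, by (A.1).

**A quadratic separator.** Suppose that the formula is unsatisfiable. Write the coordinates of $o$ as $o_j$, for $j\le N$, and $o_{i,\sigma}$. Put $\pi_{i,\sigma}=(1+o_{i,\sigma})/2$, and define affine maps into $\mathbb R^4$ by

$$L_i(o)=\Big(\sum_\sigma\pi_{i,\sigma}-1,\ \Big(\sum_\sigma\sigma_j\pi_{i,\sigma}-o_j\Big)_{j\in S_i}\Big).$$

These maps vanish at every $v(z)$. The linear part $L^0$ of $(L_i)_{i\le M}$ has bounded absolute row and column sums. Hence there is a constant $\kappa\in(0,1]$ with $\kappa\|L^0\|_{\mathrm{op}}^2\le1$. Put $\mu=\kappa/16$ and

$$q(o,c)=\|o\|^2-D+\sum_{i=1}^MT_i,\qquad T_i=-\kappa\|L_i(o)\|^2+\mu\Big(\sum_\sigma c_{i,\sigma}\pi_{i,\sigma}-2\Big).$$

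First let $(o,c)$ be within distance $1$ of $\mathsf A$, and put $e=o-v(z)$. Each coordinate of $e$ is zero or has the sign of the corresponding coordinate of $v(z)$. Hence $\|o\|^2-D=2\|e\|_1+\|e\|^2$. We also have $\kappa\sum_i\|L_i(o)\|^2\le\|e\|^2$. Since $\|c\|_\infty\le4$ and $c\ge2$ on the support of $V(z)$,

$$\sum_{i,\sigma}c_{i,\sigma}\pi_{i,\sigma}\ge2M-2\|e\|_1.$$

Together these give $q(o,c)\ge(2-2\mu)\|e\|_1\ge0$.

Next let $(o,c)$ be within distance $1$ of $\mathsf I$. Then $o\in[-1,1]^D$, all coordinates of $c$ are at most $2$, and $c\le0$ on the support of $F(r)$. By the choice of $\kappa$, the function $q$ is convex in $o$. To bound it from above, we may therefore take $o\in\{\pm1\}^D$. Let $z$ consist of its first $N$ coordinates. Each $L_i(o)$ is an integer vector, and there are two cases.

- If $L_i(o)\ne0$, then $T_i\le-\kappa+14\mu=-2\mu$.
- If $L_i(o)=0$, then $\pi_{i,\cdot}=V(z)_{i,\cdot}$. Thus $T_i\le0$, and $T_i\le-2\mu$ if $zr$ violates clause $i$.

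Consequently $q(o,c)\le-2\mu\eta M$.

It follows that $\bar q=q+\mu\eta M$ separates the unit neighborhoods of $\mathsf A$ and $\mathsf I$ with margin $\mu\eta M$. It has $O(M)$ variables, and its partial derivatives are $O(1)$ when all coordinates lie in $[-5,5]$. Hence, for an absolute constant $\Gamma_0\in(1,2]$, it separates the neighborhoods of radius $\Gamma_0$ with margin $\mu\eta M/2$.

**The reduction.** An input has two independent blocks, indexed by $+$ and $-$ and built from the two formulas. To sample from $Q$, draw a uniform label $y$, and place $\mathsf I$ in block $y$ and $\mathsf A$ in block $-y$. The probe has $t=1$ and $\mathsf P$ in both blocks. The radius is $1$.

Suppose that only $\varphi_b$ is satisfiable. Then $b\bar q$, evaluated on block $-b$, separates $Q$ at radius $\Gamma_0$. The probe is $1$-close to the inputs with label $b$, and this label has probability $1/2$. Thus $\mathrm{err}_1(h)\le1/5$ implies $\mathbb P(h(x')\ne b)\le2/5$, or $b\,\mathbb Eh(x')\ge1/5$.

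**The margin.** The total dimension is $d=\Theta(M)$. Divide the data and the radius by $W=5\lceil\sqrt d\rceil$. The polynomial $\bar q$ has $O(M)$ non-constant terms with bounded coefficients, and its constant term is $O(M)$. The coefficient vector of $\bar q(W\,\cdot)$ therefore has norm $O(M^{3/2})$, while its margin is $\Omega(M)$. Lemma A.1 gives a kernel margin $\Omega(M^{-1/2})$.

We may thus run the learner with $\gamma^{-2}=\Theta(\ell\log^a\ell)$. For $C=a+1$, the time bound in the theorem is $\exp(O(\ell/\log\ell))$. Both assertions now follow from Lemma A.2. ∎

### A.6. Proof of Theorem 4.5

We construct a randomized encoding of integers with two properties. For a satisfiable formula, consecutive integers have $1$-close encodings. For an unsatisfiable formula, decoding reduces the attack radius by $1/2$. We then iterate this encoding.

Call a polynomial *bounded* if its degree and the $\ell_1$ norm of its coefficients are bounded independently of the formula. Averages of bounded polynomials are bounded. So are their compositions, because this norm is submultiplicative.

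**Lemma A.3** (One level of encoding). *Fix integers $k,H\ge1$. For every gap formula, there is an efficiently samplable encoding $E(t)\in\mathbb Z^{O(M)}$ of the integers $t\in[-H,H]$, with $\|E(t)\|_\infty\le2H+k$, such that:*

1. *If the formula is satisfiable, then $E(t)$ and $E(t')$ are $1$-close whenever $|t-t'|\le1$.*
2. *If it is unsatisfiable, there is a bounded polynomial $\mathrm{Dec}$ such that, for every $t$ and every outcome of $E(t)$,*

$$\|x-E(t)\|_\infty\le\frac k2+\frac18\quad\Longrightarrow\quad|\mathrm{Dec}(x)-t|\le\frac{k-1}2+\frac18.$$

*Proof.* For an integer $t$ and uniform $r,z$, define a random vector $(o,c)\in\mathbb Z^N\times\mathbb Z^{8M}$ by

$$G(t)=\begin{cases}\big(0,\ -F(r)\big),&t\le0,\\ \big(tz,\ tV(z)\big),&t\ge1.\end{cases}$$

Let $E(t)$ consist of independent blocks $G(t-\theta)$, for $\theta=-H-k,\dots,H$.

If the formula is satisfiable, then $G(0)$ and $G(1)$ are $1$-close by (A.1). Every other consecutive pair is $1$-close under the coupling that uses the same random vector. This proves the first assertion.

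Now suppose that the formula is unsatisfiable. Each clause involves the eleven coordinates $(o_{S_i},c_{i,\cdot})$. In $\mathbb R^3\times\mathbb R^8$, define the closed sets

$$A_0=\big\{(o,c):\text{for some }\sigma,\ \min_j\sigma_jo_j\ge\tfrac38\text{ and }c_\sigma\ge\tfrac k2-\tfrac18\big\},$$

$$A_1=\big\{(o,c):\text{for some }\sigma,\ \min_j\sigma_jo_j\ge0\text{ and }c_\sigma\le\tfrac k2-\tfrac78\big\}.$$

They are disjoint, since membership in $A_0$ leaves only one pattern $\sigma$ compatible with the signs of $o$. Choose a continuous $\psi:\mathbb R^{11}\to[0,1]$ that equals $0$ on $A_0$ and $1$ on $A_1$. Put

$$\Phi(o,c)=\Big[1-\frac1{\eta M}\sum_{i=1}^M\psi(o_{S_i},c_{i,\cdot})\Big]_+\in[0,1].$$

Let $(o,c)$ be within distance $k/2+1/8$ of $G(t)$.

- If $t\ge k$, then every $z_jo_j$ and every $c_{i,z_{S_i}}$ is at least $k/2-1/8\ge3/8$. All clauses give points of $A_0$, so $\Phi=1$.
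- If $t\le0$, choose a sign vector $z'$ with $z'_jo_j\ge0$ for all $j$. The assignment $z'r$ violates at least $\eta M$ clauses. Each of them has $c_{i,z'_{S_i}}\le-1+k/2+1/8$ and gives a point of $A_1$. So $\Phi=0$.

Now let $x=(x_\theta)_\theta$ be within distance $k/2+1/8$ of $E(t)$. The $t+H+1$ blocks with $\theta\le t-k$ have $\Phi(x_\theta)=1$. The blocks with $\theta\ge t$ have $\Phi(x_\theta)=0$. Only $k-1$ blocks remain, so

$$\Big|\sum_\theta\Phi(x_\theta)-H-\frac{k+1}2-t\Big|\le\frac{k-1}2.$$

All coordinates are bounded by a constant that depends only on $k$ and $H$. Apply the Weierstrass theorem to $\psi$ on the corresponding cube in $\mathbb R^{11}$, and to $s\mapsto[1-s/\eta]_+$ on $[-1,2]$. This gives a bounded polynomial that approximates $\Phi$ within $1/(8(2H+k+1))$ on all relevant inputs. Substituting it for $\Phi$ in $\sum_\theta\Phi(x_\theta)-H-(k+1)/2$ defines $\mathrm{Dec}$. ∎

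**Iteration.** Let $k_*=\lceil2\Gamma\rceil$, $H_1=1$ and $H_{k+1}=2H_k+k$. Given $y\in\{\pm1\}$, start from the integer $(1+y)/2$. For $k=1,\dots,k_*$, encode every current coordinate independently, using Lemma A.3 with parameters $k,H_k$. Call the result $X(y)$. It has $O(M^{k_*})$ coordinates, each bounded by a constant.

If the formula is satisfiable, apply the couplings of Lemma A.3 coordinatewise at each level. This shows that $X(+1)$ and $X(-1)$ are $1$-close.

If it is unsatisfiable, apply the decoders in the order $k_*,\dots,1$. Starting from an attack of radius $\Gamma\le k_*/2$, the error after decoding level $k$ is at most $(k-1)/2+1/8$. The composed decoder is a bounded polynomial that recovers $(1+y)/2$ within $1/8$. Subtracting $1/2$ gives a separator with margin $3/8$ at radius $\Gamma$.

**The reduction.** Let $X_+$ and $X_-$ be the encodings built from the two formulas. With independent blocks and uniform signs $y$ and $t$, define the samples and the probe by

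$$(x,y)=\big((X_+(y),X_-(y)),\,y\big),\qquad(x',t)=\big((X_+(-t),X_-(t)),\,t\big).$$

The radius is $1$. Suppose that only $\varphi_b$ is satisfiable. Block $-b$ provides a separator at radius $\Gamma$. After rescaling, Lemma A.1 gives separability with $1/\gamma\le\mathrm{poly}(d)$.

In the probe, block $-b$ encodes $bt$ and block $b$ encodes $-bt$. The encoding in block $b$ can be switched at cost $1$. Hence $(x',bt)$ is distributed as an attacked sample from $Q$, and

$$b\,\mathbb E[t\,h(x')]\ge1-2\,\mathrm{err}_1(h)\ge2d^{-C}$$

for every $h$ with the required error. Lemma A.2 completes the proof. ∎

### A.7. Proof of Theorem 4.6

By Håstad's theorem [12], a 3CNF formula can be mapped in polynomial time to $M$ equations $z_iz_jz_l=a_e$ in $N$ sign variables, where $e$ indexes the equation and $i,j,l$ are its variables. If the formula is satisfiable, some assignment violates at most $M/64$ equations. Otherwise, every assignment violates at least $M/3$. By repeating equations and adding unused variables, we give the two systems the same $M$ and $N$.

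**The distributions.** Put $D=N+M$, $\chi(z)_e=z_iz_jz_l$ and $v(z)=(z,\chi(z))$. Let $\lambda=1/(512D^2)$ and $\xi=\lambda^2M/16$. For uniform $r$ and $z$, define

$$\mathsf I=\big(0,\ \lambda a\chi(r)\big),\qquad\mathsf P=\big(v(z),\ \lambda\chi(z)\big),\qquad\mathsf A=\big(2v(z),\ \lambda\chi(z)\big).$$

Define $Q$ and the probe from these blocks as in A.5. Choose a rational radius $\epsilon$, with $O(\log D)$ bits, such that

$$2D+\xi\le\epsilon^2\le2D+\tfrac32\xi.$$

Suppose that only $\varphi_b$ is satisfiable. In block $b$, couple $z=wr$, where $w$ violates at most $M/64$ equations. Then $\|\mathsf I-\mathsf P\|^2\le D+\xi$. In the other block, $\|\mathsf A-\mathsf P\|^2=D$. The probe is therefore $\epsilon$-close to the inputs with label $b$, which gives the second condition of Lemma A.2 as before.

**A quartic separator.** Write block $-b$ as $(o,c)$ and block $b$ as $(o',c')$. Let $o_E$ denote the last $M$ coordinates of $o$. Using the system of block $-b$, define

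$$\Pi(o)=\sum_{t=1}^D(o_t^2-1)^2+\sum_e(o_eo_i-o_jo_l)^2,$$

$$\Psi=\lambda\Pi(o)+\tfrac12\|c-\lambda o_E\|^2,\qquad q=\|o\|^2-\|o'\|^2+2\xi-\Psi.$$

Consider an attacked input with label $b$, and write $v=v(z)$ for the vector in block $-b$. Then

$$\|o'\|^2+\|o-2v\|^2+\|c-\lambda\chi(z)\|^2\le\epsilon^2.$$

The identity $\|o\|^2+\|o-2v\|^2=2\|o-v\|^2+2D$ gives

$$\|o\|^2-\|o'\|^2\ge2\|o-v\|^2+\|c-\lambda\chi(z)\|^2-\tfrac32\xi.$$

On the segment from $v$ to $o$, all coordinates are at most $4\sqrt D$ in absolute value. Each of the at most $2D$ quadratics squared in $\Pi$ vanishes at $v$ and has gradient norm at most $16\sqrt D$ on this segment. Hence $\lambda\Pi(o)\le\|o-v\|^2$. Also,

$$\tfrac12\|c-\lambda o_E\|^2\le\|c-\lambda\chi(z)\|^2+\lambda^2\|o-v\|^2.$$

These estimates give $q\ge\xi/2$.

For an attacked input with label $-b$, apply the same identity in block $b$. It gives

$$q\le\tfrac72\xi-Z,\qquad\text{where}\quad Z=\Psi+\|c-\lambda a\chi(r)\|^2.$$

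We claim that $Z\ge4\xi=\lambda^2M/4$. If $\Pi(o)\ge1/4$, this follows from $\lambda M\le1$. Otherwise, every coordinate satisfies $o_t^2>1/2$. The products $o_eo_i$ and $o_jo_l$ must then have the same sign, so $\operatorname{sgn}(o)=v(z')$ for some $z'$. The assignment $z'r$ violates at least $M/3$ equations, and each of them has $|o_e-a_e\chi(r)_e|\ge1+1/\sqrt2>3/2$. Minimizing over $c$ gives

$$Z\ge\frac{\lambda^2}3\|o_E-a\chi(r)\|^2\ge\frac{\lambda^2}3\cdot\frac M3\cdot\frac94=4\xi.$$

Hence $q\le-\xi/2$.

Thus $bq$ separates $Q$ at radius $\epsilon$ with inverse polynomial margin. Lemmas A.1 and A.2 complete the proof. ∎

## Appendix B. Proofs of Auxiliary Results

### B.1. Proof of Lemma A.1

Choose a compact interval $I\subset(0,\infty)$ with $\nu(I)>0$. For $s\in I$, let $f_s=e^{-s\|\cdot\|^2/2}q$. By (2.1),

$$\|f_s\|_{\mathcal H_s}^2\le\Delta!\max\{1,s^{-\Delta}\}A^2\le C_0^2A^2,$$

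where $C_0$ depends only on $I$ and $\Delta$.

The coordinates $e^{-s\|x\|^2/2}\sqrt{s^{|a|}/a!}\;x^a$, indexed by $s$ and $a$, form a feature map for $K$ in $L^2(\nu;\ell_2)$. Hence the squared RKHS norm of $\int_If_s\,\nu(\mathrm ds)$ is at most $\int_I\|f_s\|_{\mathcal H_s}^2\nu(\mathrm ds)\le C_0^2A^2$. We may therefore take

$$w(x)=\frac1{C_0A}\int_Ie^{-s\|x\|^2/2}\,\nu(\mathrm ds).$$

On the unit ball, this is at least $\nu(I)e^{-(\max I)/2}/(C_0A)$. ∎

### B.2. Proof of Lemma A.2

Given a formula, let $\varphi_+$ and $\varphi_-$ be its restrictions to the two values of its first free variable. Run the learner on the corresponding distribution $Q$. Estimate $\mathbb E[t\,h(x')]$ from polynomially many probes, and record the sign of the estimate. Stop training or evaluation after $T$ steps, and use an arbitrary answer in that case.

If only $\varphi_b$ is satisfiable, Hoeffding's inequality shows that the recorded sign equals $b$ with probability at least $0.6$. A majority vote over $O(\log\ell)$ independent trials reduces the failure probability to $1/(3\ell)$. If both restrictions are satisfiable, either sign preserves satisfiability.

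Fix the variable to the selected sign and continue. After at most $\ell$ rounds, accept if the resulting assignment satisfies the original formula. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $2/3$. ∎
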